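# Optimal control of storage for arbitrage with cycle-depth costs, in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A store of fixed capacity, without leakage, trades over $T$ periods at known convex costs. It also pays a convex nondecreasing function of the depth of each charge cycle, the cycles being counted by the rainflow rule from empty to empty. When this function is zero the problem is that of Cruise, Gibbens and Zachary. For Lipschitz costs we extend their Lagrangian conditions to every such function, in a form that is necessary and sufficient. For integer data we compute an exact optimal control, with its multipliers, in expected time $T$ times a polynomial in the logarithms of $T$, the capacity and the costs. Within the same time bound the control can be produced sequentially. The lookahead is then at most four times the shortest that determines the next decision against all convex future costs.

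## I. Introduction

What is the best way to trade with a store that wears out as it is used? For a battery, one deep cycle does more damage than several shallow cycles with the same throughput. The usual model splits the sequence of storage levels into cycles by the *rainflow* rule, and charges $\Phi(d)$ for a cycle of depth $d$, where $\Phi$ is convex.

Cruise, Gibbens and Zachary [1] treat the case $\Phi=0$. They give sufficient conditions for optimality in terms of a sequence of reference values, and construct, forward in time, a control that meets them. The required forecast horizon is studied further in [2], [3]. For $\Phi=0$, nearly linear running time is known [4]; see [5] for recent work. These methods use the fact that a single number, the level of the store, separates the past from the future.

With cycle costs that fact fails, since the cost of a trade depends on every cycle that is still open. The problem remains convex [6], and its market equilibria are studied in [8]. The standard method [7] divides the store into $J$ segments and solves a program with about $TJ$ variables. For a capacity of $E$ units this is in general exact only when $J=E$, so its size is exponential in the number of digits of $E$. Other approaches use subgradients [6] or learned policies [9], and general cutting-plane methods take time of order $T^3$ [10]. We know of no earlier algorithm for general convex $\Phi$ that is both subquadratic in $T$ and polylogarithmic in the precision.

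We keep the deterministic model of [1], with one store of constant capacity and no leakage, and allow any convex nondecreasing Lipschitz $\Phi$. We obtain:

1. necessary and sufficient conditions for optimality, in which complementary slackness becomes an identity between the cycles of the levels and those of the reference values;
2. for integer data with costs bounded by $U$, an exact algorithm with expected running time $T(\log TEU)^{O(1)}$;
3. an exact test for the shortest forecast horizon and, for integer data, a sequential algorithm which has the same running time and stays within a factor of four of that horizon.

For $\Phi=0$ we do not improve on the logarithmic factors of [4]. The gain is that arbitrary convex cycle costs add only further logarithmic factors.

Section II formulates the problem and characterises its solution. Section III constructs the algorithm, and Section IV makes it local in time. Section V considers a price-taking store, and Section VI discusses limitations.

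## II. Problem formulation and optimality conditions

A vector of levels $S=(S_0,\dots,S_T)$, with $T\ge2$, is *admissible* if $S_0=S_T=0$ and $0\le S_t\le E$ for all $t$. The *trade* at time $t$ is $x_t=S_t-S_{t-1}$. Its cost $C_t$ is convex and Lipschitz on a closed interval $X_t\subseteq[-E,E]$, and infinite elsewhere. As in [1], these functions carry the rate constraints, the market impact and the conversion losses.

An admissible $S$ is *feasible* if $x_t\in X_t$ for all $t$. We assume that a feasible $S$ exists. When $X_t$ is a single point, the trade is *forced*. Nonzero initial and final levels, and any past history of the store, are modelled by adding forced trades at the two ends.

We describe cycles through truncated variation and the play operator of hysteresis theory; see [11], [12]. Let $a$ be a finite real sequence and let $c\ge0$. A *$c$-path* for $a$ is a sequence $y$ with $a_t-c\le y_t\le a_t$. It is *lazy* if each term after the first is the projection of its predecessor onto $[a_t-c,a_t]$. Let $V_c(a)$ be the least value of $\sum_t(y_t-y_{t-1})^+$ over all $c$-paths. Then

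$$V_c(a)=\max_{s_1<t_1<s_2<t_2<\cdots}\ \sum_i(a_{t_i}-a_{s_i}-c),\tag{1}$$

where the empty sum is allowed. Indeed, every $c$-path has $y_t-y_s\ge a_t-a_s-c$. Conversely, the lazy path that starts at the first term of $a$ falls only to values $a_s$ and rises only to values $a_t-c$. Grouping its rises between successive falls gives a sum of the form in (1).

By (1), $V_c(a)$ is convex and piecewise linear in $c$, has integer slopes, and vanishes for large $c$. So there is a unique multiset of positive *depths* $d_i(a)$ such that

$$V_c(a)=\sum_i(d_i(a)-c)^+\qquad(c\ge0).\tag{2}$$

For admissible $S$ these are the rainflow cycle depths. The rainflow rule keeps only the turning points, and repeatedly deletes an adjacent pair whose values lie between those of its two neighbours. Deleting such a pair, of depth $d$, removes a rise and a fall of $(d-c)^+$ from the lazy path and leaves its other values unchanged. The process ends with the single cycle $(0,\max S,0)$.

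Let $\Phi$ be convex, nondecreasing and Lipschitz on $[0,E]$, with $\Phi(0)=0$. Write $R_\Phi(a)=\sum_i\Phi(d_i(a))$. Our problem is the following.

**P:** over admissible $S$, minimise

$$G(S)=\sum_{t=1}^TC_t(x_t)+R_\Phi(S).\tag{3}$$

Let $\Phi'$ be the right derivative, and let $w$ be the measure on $[0,E)$ with $w[0,d]=\Phi'(d)$. By (2),

$$R_\Phi(S)=\int V_c(S)\,w(dc).\tag{4}$$

A convex function of the difference of two variables is submodular. Also, averages, minima and maxima of $c$-paths for two sequences are $c$-paths for the corresponding combinations of those sequences. Hence $G$ is convex, and

$$G(S\wedge S')+G(S\vee S')\le G(S)+G(S').$$

In particular **P** has a coordinatewise *least* solution.

We shall use the following *layer rule*, which underlies the segment model of [7]. Keep a set $F_t\subset(0,\infty)$ of full depths, with $F_0=\emptyset$. A purchase of $x$ fills the shallowest empty depths, of total length $x$. A sale of $x$ empties the shallowest full depths, of total length $x$, or all of them if there are fewer. The length $h_t=|F_t\cap(0,c]|$ satisfies $h_t=\min(c,(h_{t-1}+x_t)^+)$. Thus, for admissible $S$,

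$$y_c(t)=S_t-|F_t\cap(0,c]|=|F_t\cap(c,E]|\tag{5}$$

is the lazy $c$-path starting at $0$.

Define $\Phi^*(\rho)=\max_{0\le d\le E}(\rho d-\Phi(d))$.

**Lemma 1.** *For every $\mu\in\mathbb R^T$, the maximum of $-\sum_t\mu_tx_t-R_\Phi(S)$ over admissible $S$ equals $R_{\Phi^*}(\mu)$.*

*Proof.* Given $S$, let $N(d)$ be the number of times the layer rule fills depth $d$. By (5), $V_c(S)=\int_c^EN$, and so (4) gives $R_\Phi(S)=\int_0^E\Phi'N$. The quantity to be maximised is therefore the integral, over $d$, of the profit of a unit store which trades at prices $\mu$ and pays $\Phi'(d)$ for each filling. By (1), it is at most

$$\int_0^EV_{\Phi'(u)}(\mu)\,du=\sum_i\int_0^E\bigl(d_i(\mu)-\Phi'(u)\bigr)^+du=R_{\Phi^*}(\mu).$$

Conversely, operate each depth $d$ by a schedule attaining (1) for $a=\mu$ and $c=\Phi'(d)$, chosen piecewise constant in $d$. Let $S$ be the total content, and again let $N(d)$ count the fillings. The content deeper than $c$ is a $c$-path for $S$. Hence $V_c(S)\le\int_c^EN$ and $R_\Phi(S)\le\int_0^E\Phi'N$, so the bound is attained. ∎

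**Theorem 1.** *A feasible $S^*$, with trades $x^*$, solves **P** if and only if there is a vector $\mu^*\in\mathbb R^T$ such that*

*(i) for each $t$, the trade $x_t^*$ minimises $C_t(x)-\mu_t^*x$;*

*(ii) the levels and reference values satisfy*

$$\sum_{t=1}^{T-1}S_t^*(\mu_{t+1}^*-\mu_t^*)=R_\Phi(S^*)+R_{\Phi^*}(\mu^*).\tag{6}$$

*Proof.* The left side of (6) equals $-\sum_t\mu_t^*x_t^*$. By Lemma 1, condition (ii) says that $S^*$ minimises $\sum_t\mu_t^*x_t+R_\Phi(S)$ over admissible $S$. Adding the inequalities given by (i) proves sufficiency.

For necessity, regard both $\sum_tC_t$ and the restriction of $R_\Phi$ to admissible vectors as functions of $x$. Each is a finite convex function plus the indicator of a polytope. The subdifferential sum rule therefore applies at $x^*$. It gives a subgradient $\mu^*$ of the first function such that $-\mu^*$ is a subgradient of the second. These statements are (i) and (ii). ∎

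When $\Phi=0$, the right side of (6) is $E\sum_t(\mu_{t+1}^*-\mu_t^*)^+$. Equality then means that $\mu^*$ rises only when the store is full and falls only when it is empty. This is the condition in Theorem 1 of [1].

## III. Algorithm

We say that **P** has *integer data* if $E\ge1$ and the endpoints of the $X_t$ are integers, and if $C_t$ and $\Phi$ are linear between consecutive integers and take integer values at integers. Let $U\ge1$ bound the absolute values of these costs on their domains. The functions are accessed by evaluation, at unit cost. Put $L=\log(2TEU)$.

For such data $w$ is concentrated on $\{0,\dots,E-1\}$, with masses

$$w_0=\Phi(1),\qquad w_c=\Phi(c+1)-2\Phi(c)+\Phi(c-1)\quad(c\ge1).$$

The least solution is integral. To see this, take a solution $S$ together with optimal $c$-paths for integer $c$. Replace every value $v$ by $\lfloor v+\theta\rfloor$, with one $\theta$ uniform on $[0,1)$. All constraints are preserved, and each cost term keeps its value on average. So $\lfloor S+\theta\rfloor$ is optimal for almost every $\theta$, and hence $\lfloor S\rfloor$ is optimal. We therefore work with integer levels.

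We use scaling and proximity, in the manner of Hochbaum and Shanthikumar [13]. Each halving of the unit of energy is reduced to a few problems in which the trades lie in a narrow box. The main step is to contract each such problem to a planar network of nearly linear size.

### A. Arrays

Write $\operatorname{TV}$ for total variation. Let $y$ be a $c$-path on $[p,q]$, and let $\hat y$ be the lazy path with the same first value. Then

$$|\hat y_t-\hat y_{t-1}|+|\hat y_t-y_t|=|\hat y_{t-1}-y_t|\le|\hat y_{t-1}-y_{t-1}|+|y_t-y_{t-1}|.$$

Summing gives

$$\operatorname{TV}(\hat y)+|\hat y_q-y_q|\le\operatorname{TV}(y).\tag{7}$$

A *profile* is an integer sequence $\pi_0,\dots,\pi_E$ with $\pi_E=0$ and $\pi_{c-1}-\pi_c\in\{0,1\}$. It records which layers $(c-1,c]$ are full. An *array* is a table $y_c(t)$, for $0\le c\le E$ and $0\le t\le T$, in which every column is a profile, column $0$ is a given profile $\pi$, and column $T$ is zero. Its top row is $S=y_0$, and its cost is

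$$\Gamma(y)=\sum_tC_t(x_t)+\frac12\sum_{c<E}w_c\operatorname{TV}(y_c).\tag{8}$$

In **P** we have $\pi=0$. For use in Section IV we allow any $\pi$ in Lemmas 2–5; admissibility then requires $S_0=\pi_0$.

Row $c$ of an array is a $c$-path for $S$. For each admissible $S$, the layer rule started from $\pi$ gives an array whose rows are lazy. By (7), this array minimises $\Gamma$ among arrays with top row $S$. We denote the minimum by $G(S)$, or by $G(x)$. For $\pi=0$ this agrees with (3). For every $\pi$ it is submodular in $S$.

We make two preliminary changes.

First, extend $C_t$ outside $X_t$ with slopes $\pm4TEU$. The cycle term in (8) lies between $0$ and $TEU/2$. So every infeasible integer vector costs more than every feasible one, and the integer minimisers are unchanged.

Second, replace $G$ by $2(TE+1)G+\sum_{t\ge1}S_t$. The added term is affine in the trades and can be absorbed into the $C_t$. Under any lower and upper bounds on the trades, the minimisers of the old $G$ form a lattice. The least of them is the unique minimiser of the new $G$.

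All numbers still have $O(L)$ digits.

### B. Reduction to narrow boxes

Let $e_t$ denote the $t$-th unit vector. The inequality below is the usual exchange property of network flows [14]. Planarity adds a bound on the number of distinct pairs.

**Lemma 2.** *Let $x,x'$ be the trades of two admissible integer vectors. Then we can write*

$$x'-x=\sum_i(e_{u_i}-e_{v_i}),\qquad x'_{u_i}>x_{u_i},\quad x'_{v_i}<x_{v_i},$$

*with at most $2T$ distinct pairs $(u_i,v_i)$, and with the following property. If $\chi$ is the sum of any subset of the terms, then $x+\chi$ and $x'-\chi$ are admissible, and*

$$G(x+\chi)+G(x'-\chi)\le G(x)+G(x').\tag{9}$$

*Proof.* Consider the grid with nodes $(t,j)$, for $1\le t\le T$ and $1\le j\le E$. Given an array, send $y_{j-1}(t)-y_j(t)$ from $(t,j)$ to $(t+1,j)$, and the signed amount $y_j(t)-y_j(t-1)$ from $(t,j)$ to $(t,j+1)$. This is a flow with supplies $x_t$ at $(t,1)$ and further fixed supplies $\pi_{j-1}-\pi_j$ at $(1,j)$. Conversely, every such integer flow with horizontal values in $\{0,1\}$ comes from an array. The cost $\Gamma$ is separable and convex in the arc flows and the supplies.

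Take optimal flows for $x$ and $x'$. Decompose their difference into unit paths and cycles, each following the sign of the difference on every arc. Each path runs from some $(u_i,1)$ to some $(v_i,1)$ as in the statement. Add any subset of the paths to the first flow and subtract it from the second. On each arc, and for each supply, the two new values lie between the old values and have the same sum. This gives admissibility and (9).

Suppose two paths have four distinct endpoints that interleave along the top row. By planarity they share a node, and we may exchange their tails there. The resulting walks serve equally well in the argument above. The exchange strictly decreases $\sum_i\sqrt{|u_i-v_i|}$, so after finitely many exchanges no pairs interleave. The distinct pairs then form an outerplanar graph on $T$ vertices, which has fewer than $2T$ edges. ∎

A *box* about an integer vector $x^0$ is a set

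$$\{x:\ -\lambda_t^-\le x_t-x_t^0\le\lambda_t^+\text{ for all }t\},$$

where each $\lambda_t^\pm$ is a positive integer or $\infty$. Its *width* is $\Lambda=\sum_t(\lambda_t^-+\lambda_t^+)$.

**Lemma 3.** *Suppose $x^0$ is the unique minimiser of $G$ among admissible vectors whose trades are all even. Then the integer minimiser can be found by minimising $G$ over $O(\log^2T)$ boxes about $x^0$, each of width $O(T\log T)$.*

*Proof.* We need two facts.

(a) *The minimiser $x$ over any box about $x^0$ satisfies $\|x-x^0\|_1\le4T$.*

Apply Lemma 2 to $x^0$ and $x$. If a pair $(u,v)$ occurs twice, take $\chi=2(e_u-e_v)$. Then $G(x^0+\chi)>G(x^0)$, because $x^0+\chi$ is even. Also $G(x-\chi)\ge G(x)$, because $x-\chi$ is in the box. This contradicts (9). Hence the decomposition has at most $2T$ terms.

(b) *Suppose some lower bounds are relaxed, so that the minimiser changes from $x$ to $x'$. If $x_t$ was not at its lower bound, then $x_t'\ge x_t$. The symmetric statement holds for upper bounds.*

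Otherwise Lemma 2 gives a term $\chi=e_u-e_t$. The vector $x+\chi$ lies in the old box and $x'-\chi$ lies in the new one. Then (9) contradicts uniqueness.

Now fix $\lambda^+$ and start with every $\lambda_t^-=1$. In each round, minimise over the box, and double $\lambda_t^-$ wherever $x_t$ is at its lower bound. By (b), a coordinate that is once off its bound stays off it. So a coordinate at its bound in round $i=0,1,\dots$ has $\lambda_t^-=2^i$. By (a), the values $\lambda_t^-$ of these coordinates sum to at most $4T$. There are therefore $O(\log T)$ rounds, and each adds at most $4T$ to the width.

At the end no lower bound is attained. By (b), removing all lower bounds cannot decrease any coordinate. The sum of the trades is fixed, so nothing changes. We have thus found the minimiser subject to the upper bounds alone.

Finally, apply the same doubling procedure to $\lambda^+$, using the procedure just described for each minimisation. Facts (a) and (b) apply again, and the result is the unrestricted minimiser. ∎

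### B′. A canonical array

Fix a balanced binary tree of intervals, called *blocks*, whose root is $\{1,\dots,T\}$ and whose leaves are single times. For a block $Q=[p,q]$, put $r_S(Q)=\max_QS-\min_QS$.

Let $\operatorname{out}_c(Q)$ be the last value of the lazy $c$-path on $Q$ that starts at $S_p$. Let $\operatorname{in}_c(Q)$ be the value at $p$ of the lazy path run backwards from $S_q$. By the layer rule,

$$\operatorname{out}_c(Q)=S_q-|F\cap(0,c]|,\tag{10}$$

where $F$ is obtained from $\emptyset$ by the trades $x_{p+1},\dots,x_q$. The same formula holds for $\operatorname{in}_c(Q)$, with $S_p$ in place of $S_q$ and the trades $-x_q,\dots,-x_{p+1}$.

**Lemma 4.** *Let $S$ be admissible and integral. For $t\ge1$, put $y_c(t)=0$ if $c\ge r_S(\mathrm{root})$. Otherwise let $Q$ be the smallest block containing $t$ with $r_S(Q)>c$, and put*

$$y_c(t)=\begin{cases}\operatorname{in}_c(Q)&\text{if $t$ is in the left child of $Q$},\\ \operatorname{out}_c(Q)&\text{if $t$ is in the right child of $Q$}.\end{cases}\tag{11}$$

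*With column $0$ equal to $\pi$, this is an array with top row $S$, and $\Gamma(y)=G(S)$.*

*Proof.* The composition of the projections onto two intervals is the projection onto their intersection, or is constant if they are disjoint. Hence, if $r_S(Q)>c$, all lazy $c$-paths on $Q$ end at $\operatorname{out}_c(Q)$. If $r_S(Q)\le c$, each of them ends at a point common to all the intervals $[S_t-c,S_t]$, $t\in Q$.

Given a $c$-path $y$ on $Q$, run the lazy path forwards from $y_p$. Then run the lazy path backwards from the value reached, and call the result $\tilde y$. Two applications of (7) give

$$|\tilde y_p-y_p|+\operatorname{TV}(\tilde y)+|\tilde y_q-y_q|\le\operatorname{TV}(y).\tag{12}$$

If $r_S(Q)\le c$, then $\tilde y$ is constant. If $r_S(Q)>c$, then $\tilde y$ does not depend on $y$, and its end values are $\operatorname{in}_c(Q)$ and $\operatorname{out}_c(Q)$. In either case $\tilde y$ has the least variation of any $c$-path on $Q$. Moreover, every path of least variation is constant in the first case, and by (12) has those two end values in the second.

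Start with the lazy rows, which are optimal. In each row, replace $y$ by $\tilde y$ on every block in turn, working down from the root. By (12), a replacement does not increase the variation on any interval containing the block. The final row is therefore no more costly than the original, and has least variation on every block.

If $c\ge r_S(\mathrm{root})$, the first replacement makes the row equal to its last value, zero, and later replacements change nothing. Otherwise, take $Q$ as in the statement. The row is constant on the child containing $t$, and has the stated end values on $Q$. This gives (11).

It remains to check that $y_{c-1}(t)-y_c(t)\in\{0,1\}$. This is clear if $c-1\ge r_S(\mathrm{root})$. Otherwise let $Q$ be the block defining $y_{c-1}(t)$, and suppose by symmetry that $t$ is in its right child.

If $r_S(Q)>c$, then $y_c(t)=\operatorname{out}_c(Q)$ by (11). If $r_S(Q)=c$, row $c$ is constant on $Q$ and equals the only common point of the intervals $[S_s-c,S_s]$, $s\in Q$. That point is again $\operatorname{out}_c(Q)$. In both cases (10) gives the claim. ∎

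### C. Minimisation over a box

We use the theorem of Dong et al. [16]: a minimum-cost flow in a planar directed graph with $n$ vertices, whose demands, capacities and costs are integers bounded in absolute value by $M$, can be computed in expected time $n(\log nM)^{O(1)}$.

Call $\pi$ *accessible* if every sum

$$\sum_{c\in J}w_c\,|z-\kappa c-\pi_c|,\tag{13}$$

with $J$ an interval of rows, $z$ an integer and $\kappa\in\{0,1\}$, can be evaluated in time $L^{O(1)}$. The profile $\pi=0$ is accessible. We split $J$ where $z-\kappa c$ changes sign, and use

$$\sum_{c<n}w_c=\Phi(n)-\Phi(n-1),\qquad\sum_{c<n}w_c(n-c)=\Phi(n).\tag{14}$$

**Lemma 5.** *Let $\pi$ be accessible, and let a box of finite width $\Lambda$ contain an admissible trade vector. Then $G$ can be minimised over the box in expected time $\Lambda(L+\log\Lambda)^{O(1)}$.*

*Proof.* The proof has three steps.

*Step 1: cells.* For a block $Q=[p,q]$, put

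$$\ell(Q)=\sum_{p<t\le q}(\lambda_t^-+\lambda_t^+),\qquad r^\pm(Q)=r^0(Q)\pm\ell(Q),$$

where $r^0(Q)$ is the range on $Q$ of the partial sums of $x^0$. Every $S$ in the box satisfies $r^-(Q)\le r_S(Q)\le r^+(Q)$. The function $r^+$ vanishes at the leaves and increases towards the root. Also $\ell(Q)\ge|Q|$ unless $Q$ is a leaf.

Let $I$ be the right child of $Q$. Let $F^-$ and $F^+$ be the sets obtained as in (10) when every trade is at its lower, respectively upper, bound in the box.

Filling the shallowest empty layer preserves inclusion between two sets of full layers, and so does emptying the shallowest full layer. The layer rule is therefore monotone in both the set and the trade. The total length evolves by $h\mapsto(h+x)^+$. Hence, for every $S$ in the box,

$$F^-\subseteq F\subseteq F^+,\qquad |F^+\setminus F^-|\le\ell(Q).$$

Each trade makes an initial segment of layers entirely full or entirely empty. So $F^-$ and $F^+$ each consist of at most $|Q|$ intervals, and can be computed with a stack in $O(|Q|)$ steps.

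We can thus partition the rows $0\le c<r^+(Q)$ into $O(\ell(Q))$ intervals $J$ of three kinds:

- a single row, with $\kappa=0$;
- rows $1\le c<r^-(Q)$ whose layers $(c-1,c]$ all lie in $F^-$, with $\kappa=1$;
- rows $1\le c<r^-(Q)$ whose layers all lie outside $F^+$, with $\kappa=0$.

Discard the rows $c<r^+(I)$ and $c\ge E$. Call the remaining nonempty rectangles $I\times J$ *cells*. Treat left children in the same way, with time reversed.

Put $\bar c=\min(E,r^+(\mathrm{root}))$. The cells tile $\{1,\dots,T\}\times\{0,\dots,\bar c-1\}$, and those in row $0$ are single points. Their number is $O(\sum_Q\ell(Q))=O(\Lambda\log T)$.

We claim that, for every admissible $S$ in the box, the array of Lemma 4 has the form

$$y_c(t)=z_A-\kappa_Ac\qquad\text{on each cell }A,\tag{15}$$

for some integers $z_A$. On a cell $I\times J$ we have $c\ge r^+(I)\ge r_S(I)$, so each row is constant. This settles cells with one row. In any other cell we also have $c<r^-(Q)\le r_S(Q)$. So (11) applies with this $Q$, and (10) gives (15). The array also vanishes for $t\ge1$ and $c\ge\bar c$.

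*Step 2: contraction.* By the claim, it suffices to minimise $\Gamma$ over arrays of this form. There is one variable $z_A$ for each cell, and a ground variable fixed at $0$. The constraints and costs are as follows.

- Vertically adjacent cells give a constraint $0\le y_{c-1}-y_c\le1$. Cells in the lowest row give the same constraint against the ground.
- Horizontally adjacent cells $A,A'$ give the cost $\frac12\sum_cw_c|z_{A'}-z_A-(\kappa_{A'}-\kappa_A)c|$, summed over their common rows. This is evaluated by (14).
- Cells meeting column $1$ give one half of a sum (13).
- Row $0$ carries the costs $C_t$, the box constraints and the constraint $S_T=0$. We keep each $C_t$ as a separate term.

Up to a constant, the objective is $\sum_ef_e(\xi_e)$. Here $\xi_e$ is the difference of the variables at the ends of an edge $e$, and $f_e$ is convex on an integer interval. The graph is planar, being the adjacency graph of a tiling together with one outside vertex. It has $O(\Lambda\log T)$ edges, which are found by sorting the sides of the cells. The constraints force $0\le z_A\le E$, so we may restrict every $f_e$ to $[-2E,2E]$.

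*Step 3: solution.* Suppose first that each $f_e$ has $O(L)$ linear pieces, with integer breakpoints. The problem is then the linear programming dual of a minimum-cost circulation on the same graph, with $O(L)$ parallel arcs for each edge [15]. After subdividing these arcs, we may apply [16].

An optimal integer $z$ is read from the shortest-path distances in the residual graph. These distances need one more planar flow computation: send a unit from the ground to every vertex at least cost, and sum the costs along the arcs used. The same computation on the constraint graph provides a feasible starting point.

For general $f_e$, let $z$ be the current feasible integer point. Let $\hat f_e$ interpolate $f_e$ at $\xi_e$ and at those points $\xi_e\pm2^i$, $i\ge0$, that lie in its domain. Set $\hat f_e=\infty$ beyond the outermost of these points. Then $\hat f_e\ge f_e$. If $\xi_e+k$ is an integer in the domain of $f_e$, then

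$$\hat f_e(\xi_e+k/2)\le\tfrac12\bigl(f_e(\xi_e)+f_e(\xi_e+k)\bigr).\tag{16}$$

For $k>0$, choose $i$ with $2^i\le k<2^{i+1}$. Measured from $\xi_e$, the chord slope of $\hat f_e$ over length $k/2$ is at most its chord slope over length $2^i$. That in turn is at most the chord slope of $f_e$ over length $k$. This proves (16), and the case $k<0$ is symmetric.

Now minimise $\sum_e\hat f_e$ by the flow method, clearing denominators by a power of two. Apply (16) at the midpoint between $z$ and a true optimum. It shows that the new integer point has at most half the excess cost of $z$. Costs are multiples of $1/2$ and are bounded by $2^{O(L)}$. So $O(L)$ repetitions give an exact optimum. ∎

### D. Scaling and reference values

We return to $\pi=0$. For $\delta$ a power of two, let $\mathbf P_\delta$ be the integer problem with capacity $\lfloor E/\delta\rfloor$ and costs $C_t(\delta\,\cdot)$ and $\Phi(\delta\,\cdot)$, formed after the two preliminary changes. Its minimiser over any box is unique, for the same reason as before.

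Cycle depths scale with the levels. So $\mathbf P_{2\delta}$ is the restriction of $\mathbf P_\delta$ to even vectors. For $\delta>E$ the only admissible vector is zero. Lemmas 3 and 5 take us from each $\mathbf P_{2\delta}$ to $\mathbf P_\delta$ in expected time $TL^{O(1)}$. After $O(L)$ such steps we have the least solution $S^*$ of **P**.

To find $\mu^*$, undo the second preliminary change. Solve the contracted problem for the box about $x^*$ with all $\lambda_t^\pm=1$. At its optimum, carry out one further repetition of Step 3. This gives a circulation $g$ with

$$g_e\in\partial\hat f_e(\xi_e)=\partial f_e(\xi_e)\qquad\text{for every }e.$$

Since $g$ is a circulation, $\sum_eg_e\xi_e=0$ for every choice of the variables. Hence every optimum, including the one representing $S^*$, minimises each term $f_e(\xi_e)-g_e\xi_e$ separately.

Let $\mu_t^*$ be the value of $g$ on the edge carrying $C_t$. These edges give condition (i) of Theorem 1. Summing over the other edges shows that $S^*$ minimises $\sum_t\mu_t^*x_t+R_\Phi(S)$ over the box.

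It also minimises this function without the box. Otherwise choose a strictly better integer vector $x'$ as close as possible to $x^*$ in $\ell_1$. Apply Lemma 2, whose proof allows real linear costs, and take a single term $\chi$. The vector $x^*+\chi$ lies in the box. So (9) shows that $x'-\chi$ is also strictly better than $x^*$, and it is closer, a contradiction. The rounding argument at the start of this section extends the conclusion to real vectors. Lemma 1 now gives condition (ii).

We have proved the following.

**Theorem 2.** *For integer data, the construction above gives the least solution $S^*$ of **P**, together with a vector $\mu^*$ satisfying the conditions of Theorem 1. Its expected running time is $T(\log 2TEU)^{O(1)}$.*

Randomness enters only through [16]. The algorithm of [17] deterministically solves minimum-cost flow with $m$ arcs and integer data bounded by $M$ in time $m^{1+o(1)}\log^2M$. Using it instead gives deterministic time $T^{1+o(1)}L^{O(1)}$.

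**Corollary 1.** *Suppose $E$ and the endpoints of the $X_t$ are integers. Let $C_t$ and $\Phi$ be real-valued costs as in Section II, with Lipschitz constant $K\ge1$, which can be evaluated and rounded at unit cost. For $0<\varepsilon<1$, a feasible control whose cost is within $\varepsilon$ of the minimum can be found in expected time $T(\log(2TEK/\varepsilon))^{O(1)}$.*

*Proof.* Put $N=\lceil4KT/\varepsilon\rceil$. Round an optimal $S$ down to multiples of $1/N$. This preserves feasibility, and changes each trade by less than $1/N$. Shifting a $c$-path by the same amounts shows that $V_c$ changes by at most $T/N$. By (4), the total cost changes by at most $2KT/N\le\varepsilon/2$.

Normalise each $C_t$ to vanish at a point of $X_t$, and put $M=\lceil8T(1+N^2E^2)/\varepsilon\rceil$. Replace each cost function $f$ by

$$k\mapsto\lfloor Mf(k/N)\rfloor+k^2\qquad(k\text{ an integer}).$$

The term $k^2$ restores convexity after rounding, so Theorem 2 applies with capacity $NE$. After division by $M$, each of the at most $2T$ cost terms has error at most $\varepsilon/(8T)$. The solution obtained is therefore within $\varepsilon/2$ of the best on the grid. ∎

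## IV. Time horizons

A *continuation at time $n$* consists of a final time $T'>n$ and any costs $C_{n+1},\dots,C_{T'}$, as in Section II, for which the problem is feasible. Let $H(t)$ be the least $n$ with $t\le n<T$ such that the levels $S_0,\dots,S_t$ of the least solution are the same for all continuations at $n$. If there is no such $n$, put $H(t)=T$. No method can determine these levels from fewer than $H(t)$ cost functions.

Two continuations suffice to test for this horizon. For $\Phi=0$, compare [2], [3]. The proof is a lattice comparison of the kind introduced by Topkis [18].

**Theorem 3.** *Let $\alpha$ and $\beta$ be the lowest and highest levels reachable at time $n$. Let $S^-$ be the least solution for the continuation consisting of the forced trade $-\alpha$. Let $S^+$ be the least solution for the continuation consisting of the forced trades $E-\beta$ and $-E$. Then the least solution $S^*$ for any continuation at $n$ satisfies*

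$$S_t^-\le S_t^*\le S_t^+\qquad(0\le t\le n).$$

*Hence, for $t\le n<T$, we have $H(t)\le n$ if and only if $S^-$ and $S^+$ agree up to time $t$.*

*Proof.* Repeating a level does not change the cycle depths. Extend $S^-$ and $S^*$ by zeros to time $T'+1$. Hold $S^+$ at $E$ from time $n+1$ to time $T'$, and let it then return to zero. The three vectors now satisfy the stated inequalities from time $n$ onwards.

Let $(S',S'')$ be either $(S^-,S^*)$ or $(S^*,S^+)$. Then $S'\wedge S''$ agrees with $S'$ from time $n$ onwards, and is feasible for the problem that $S'$ solves. Likewise $S'\vee S''$ is feasible for the problem that $S''$ solves. By submodularity the sum of the two costs has not increased, so both new vectors are optimal. Since $S'$ is least, $S'\le S''$. ∎

A sequential algorithm must apply this test without revisiting the whole past, in which arbitrarily many cycles may still be open.

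**Lemma 6.** *For integer data, suppose the levels are fixed one at a time. With total overhead $TL^{O(1)}$, we can maintain a record of the past with the following property. The least solution of any feasible problem on $m=O(T)$ further periods, with integer data bounded by $U$, can be found in expected time $mL^{O(1)}$.*

*Proof.* By Section III-A, the past matters only through the current profile $\pi$ of the layer rule. At scale $\delta$ we use the profile

$$\pi_j^\delta=\lfloor\pi_{j\delta}/\delta\rfloor,\qquad0\le j\le\lfloor E/\delta\rfloor.$$

Suppose the problem at scale $2\delta$ has been solved. Define a second profile at scale $\delta$ by

$$\tilde\pi_{2j}=2\pi_j^{2\delta},\qquad\tilde\pi_{2j+1}=\pi_j^{2\delta}+\pi_{j+1}^{2\delta},$$

where entries beyond the end of $\pi^{2\delta}$ are zero.

Every profile can be produced from an empty store by forced trades, setting the layers from the deepest upwards. Doubling the trades that produce $\pi^{2\delta}$ produces $\tilde\pi$. So, up to an additive constant, the solved problem is the restriction to even vectors of the problem at scale $\delta$ with profile $\tilde\pi$. Lemma 3 reduces the latter to box problems.

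We next change $\tilde\pi$ to $\pi^\delta$. These profiles differ by at most $1$ at even indices, and hence by at most $2$ everywhere. Let $y$ and $y'$ be optimal arrays for the two profiles, in either order. Then $y'\wedge(y+2)$ and $(y'-2)\vee y$ are arrays with the same initial columns as $y'$ and $y$ respectively.

The function $\Gamma$ is submodular and depends only on differences. So both new arrays are optimal. By uniqueness of the optimal top row, $S'\le S+2$. The two optimal trade vectors therefore differ by at most $4$ in each coordinate. One further box, with all $\lambda_t^\pm=4$, completes the step.

It remains to make these $O(L)$ profiles accessible, so that Lemma 5 applies. Keep the maximal runs of full and empty layers on a stack, with the shallowest on top. A trade causes $O(1)$ amortised stack operations.

The value $\pi_c$ depends only on layers deeper than $c$. Each run gives $O(1)$ stretches of each derived profile on which that profile is affine. With each run we store these stretches, and the sums of $w_c\pi_c$ accumulated from the deep end, using the weights and profile of the relevant scale. By (14), a stack operation takes time $L^{O(1)}$.

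Finally, $z-\kappa c-\pi_c$ is monotone in $c$ for either value of $\kappa$. Bisection finds its change of sign, and the stored sums then give (13). ∎

**Theorem 4.** *For integer data, with $T$, $E$, $U$ and $\Phi$ given in advance, the levels of the least solution can be announced in time order, in total expected time $T(\log2TEU)^{O(1)}$. The algorithm first reads $C_n$ only when the earliest unannounced time $t$ satisfies*

$$n-t+1\le4\bigl(H(t)-t+1\bigr).$$

*Proof.* Suppose the levels up to time $k$ have been announced, and treat the corresponding trades as forced. This does not change the least solution. Try $m=4,8,16,\dots$ in turn.

If $k+m\ge T$, solve the remaining problem and stop. Otherwise compute $S^-$ and $S^+$ at time $k+m$. Announce the new levels in the longest initial stretch, up to that time, on which they agree. These levels are correct by Theorem 3. If the announced levels reach time $k+m/2$, start a new stage from the last announced time. If not, double $m$.

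The lengths tried in a stage sum to at most a constant times the number of levels announced in it. Lemma 6 therefore gives the running time.

The first trial of a stage has $n-t+1\le4$. Suppose a trial of length $m$ fails, so that the earliest unannounced time satisfies $k<t\le k+m/2$. We claim that $H(t)>k+m$.

If not, consider the two continuations used in the trial as continuations of the original problem. Their least solutions both agree with $S^*$ up to time $t$. They therefore satisfy the forced trades up to $k$, and are the two solutions that the trial computed. The trial would then have announced $S_t^*$, a contradiction.

So $H(t)-t>m/2$. The next trial reads only times $n\le k+2m$, and for these $n-t+1\le2m<4(H(t)-t)$. ∎

## V. The price-taking store

Suppose the store trades at given buying and selling prices, with a common rate limit in both directions. Take that limit as the unit of energy. If the data are then integral, the box about zero with all $\lambda_t^\pm=1$ contains every feasible control. One application of Lemma 5 solves the problem, without scaling or a search for boxes.

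Cycle costs change the form of the solution even in this case. Take $T=4$, $E=2$ and rate limit $1$. Let the buying and selling prices both be $(0,2,4,6)$, and let $\Phi(d)=\gamma d^2$ with $1/2<\gamma<1$. Consider

$$S^*=(0,\,1,\,1/\gamma,\,1,\,0),\qquad\mu^*=(2,2,4,4).$$

Condition (i) of Theorem 1 holds. The store buys at full rate at time $1$, where the price is below $\mu_1^*$, and sells at full rate at time $4$, where it is above $\mu_4^*$. At times $2$ and $3$ the price equals the reference value.

The vector $S^*$ has the single depth $1/\gamma$, and $\mu^*$ has the single depth $2$. So (6) reads

$$\frac2\gamma=\Phi(1/\gamma)+\Phi^*(2)=\frac1\gamma+\frac1\gamma,$$

and $S^*$ is optimal. Here the reference value rises while the store is not full, which the conditions of [1] exclude. The size of the rise is the marginal cost $\Phi'(1/\gamma)$ of deepening the cycle.

## VI. Commentary and conclusions

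The reference values and the sequential construction of [1] both extend to arbitrary convex cycle-depth costs, although the state of the store is no longer a single number. For integer data, the exact solution takes nearly linear time.

Several restrictions remain. We count cycles from empty to empty; conventions that charge the residual half-cycles differently are not treated. Nor do we treat leakage, time-varying capacity, or costs attached to the level of the store. The horizon $H(t)$ is defined against all convex continuations, and a shorter one may suffice when future costs are known to lie in a smaller class. Finally, the algorithm has not been implemented. Its bound contains several logarithmic factors and relies on a fast planar flow algorithm, so a direct combinatorial method of similar complexity would be of practical interest.
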